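# Inverse-Free Iterations for Variational Inequalities and Fixed-Point Problems, with Optimal Complexity for Lipschitz Strongly Monotone Transformations of a Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a generalized variational inequality coupled, through a strongly monotone transformation $\varphi$, with a variational inequality and a fixed-point problem. The method of Zhu, Shahzad, and Asiri for this problem inverts $\varphi$ exactly at every step. Under weaker hypotheses than theirs, we give a strongly convergent method that only reduces the inversion error by a fixed factor. It needs only forward evaluations when $\varphi$ is continuous and bounded on bounded sets. When $\varphi$ is Lipschitz and strongly monotone on the whole space, with condition number $\kappa$, a residual $\varepsilon$ is reached from initial distance $R$ with $O(\kappa R^2/\varepsilon^2)$ evaluations. For the generalized variational inequality alone, a second method needs $O(\kappa R/\varepsilon)$. In infinite dimensions both orders are optimal, even among randomized algorithms. If $\varphi$ is also a gradient, the optimal orders have $\sqrt\kappa$ in place of $\kappa$.

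## 1. Introduction

Throughout, $C$ and $D$ are nonempty closed convex subsets of a real Hilbert space $H$. Given operators $\varphi,f:D\to H$, $g:C\to H$, and $T:C\to C$, we look for a point of

$$\Theta=\mathrm{GVI}(C,f,\varphi)\cap\varphi^{-1}\big(\mathrm{VI}(C,g)\cap\mathrm{Fix}(T)\big).\tag{1}$$

Here $\mathrm{Fix}(T)$ is the fixed-point set of $T$, and

$$\begin{aligned}\mathrm{GVI}(C,f,\varphi)&=\{x\in D:\ \varphi(x)\in C,\ \langle f(x),v-\varphi(x)\rangle\ge0\ \ \forall v\in C\},\\ \mathrm{VI}(C,g)&=\{y\in C:\ \langle g(y),v-y\rangle\ge0\ \ \forall v\in C\}.\end{aligned}$$

For $D=H$, the first set is the solution set of Noor's general variational inequality [2].

Zhu, Shahzad, and Asiri [1, Theorem 6] proved strong convergence of a viscosity method for (1) when $D=C=\varphi(C)$; see also [3]. They take $\varphi$ weakly continuous and strongly monotone, $f$ inverse strongly $\varphi$-monotone, and $T$ Lipschitz and pseudocontractive. Their $g$ is $L_1$-Lipschitz and relaxed $(\mu,\nu)$-cocoercive with $\nu>\mu L_1^2$. This makes $g$ strongly monotone, so $\Theta$ has at most one point. Each iteration ends by solving an equation $\varphi(x_{n+1})=y$ exactly, and no rate is given.

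Inexact implicit steps have been studied for related problems. He [4] treated monotone general variational inequalities with tolerances tending to zero, and Solodov and Svaiter [5] introduced fixed relative tolerances for proximal methods. Recent methods for monotone pairs of operators use warped resolvents [6], and inexact warped resolvents are analyzed in [7]. For a single operator and $\varphi=I$, the optimal residual complexity is known to have order $1/\varepsilon$; see [8, 9]. We know of no earlier result that determines the cost of the transformation when it can only be evaluated.

This paper gives the following results.

(i) Theorem 7 obtains the conclusion of [1, Theorem 6] by a different iteration, in which the inversion error need only be divided by eight. Weak continuity of $\varphi$ is dropped. The Lipschitz operator $g$ may be merely monotone, or pseudomonotone and weakly sequentially continuous. If $\varphi$ is continuous and bounded on bounded sets, each iteration takes finitely many evaluations and projections.

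(ii) Suppose that $D=H$ is infinite dimensional and that $\varphi$ is $\lambda$-strongly monotone and $\kappa\lambda$-Lipschitz. Let $R$ bound the distance from $\varphi(x_0)$ to the image of the solution set. Under assumptions (A1)–(A5) below, for $\kappa\ge16$ and small $\varepsilon/R$, the number of evaluations necessary and sufficient for a residual $\varepsilon$ has the following order (Corollary 10).

| | general $\varphi$ | $\varphi$ a gradient |
|---|---|---|
| problem (1) | $\kappa R^2/\varepsilon^2$ | $\sqrt\kappa\,R^2/\varepsilon^2$ |
| GVI alone | $\kappa R/\varepsilon$ | $\sqrt\kappa\,R/\varepsilon$ |

Thus the cost of one rough inversion multiplies the cost of the untransformed problem, and no algorithm can avoid this by reusing earlier evaluations. The lower bounds hold for randomized algorithms, on affine problems that satisfy all the hypotheses of [1]. For $D\ne H$, our upper bound for (1) has an extra factor $\log(2\kappa)$, and we do not know whether it is needed.

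## 2. Preliminaries

An operator $A$ is *$\lambda$-strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\lambda\|x-y\|^2$ on its domain, where $\lambda>0$, and *monotone* if this holds with $\lambda=0$. It is *pseudomonotone* if $\langle Ax,y-x\rangle\ge0$ implies $\langle Ay,y-x\rangle\ge0$. An operator $T$ is *pseudocontractive* if $I-T$ is monotone. The operator $f$ is *$\vartheta$-inverse strongly $\varphi$-monotone*, where $\vartheta>0$, if

$$\langle f(x)-f(y),\varphi(x)-\varphi(y)\rangle\ge\vartheta\|f(x)-f(y)\|^2,\qquad x,y\in D,$$

and *$\varphi$-monotone* if the left side is nonnegative. We use the classical fact that a Lipschitz strongly monotone operator on $H$ is bijective.

The metric projection $P_C$ satisfies $\langle y-P_Cy,v-P_Cy\rangle\le0$ for $v\in C$. Hence, for $z=P_C(y-a)$ and $p\in C$,

$$\|z-p\|^2\le\|y-p\|^2-\|z-y\|^2-2\langle a,z-p\rangle.\tag{2}$$

The first two lemmas are standard. We prove them in the form needed here.

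**Lemma 1** (cf. [10]). *Let $A:C\to H$ be $\frac12$-Lipschitz, let $y,p\in C$, and put $v=P_C(y-Ay)$ and $z=P_C(y-Av)$. Then $\|z-y\|\le\frac32\|v-y\|$ and*

$$\|z-p\|^2\le\|y-p\|^2-\tfrac34\|v-y\|^2-2\langle Av,v-p\rangle.$$

*Proof.* The first claim follows from $\|z-v\|\le\frac12\|v-y\|$. By (2),

$$\|z-p\|^2\le\|y-p\|^2-\|z-v\|^2-\|v-y\|^2+2\langle y-Av-v,z-v\rangle-2\langle Av,v-p\rangle.$$

Moreover, $2\langle y-Av-v,z-v\rangle\le2\langle Ay-Av,z-v\rangle\le\frac14\|v-y\|^2+\|z-v\|^2$. ∎

**Lemma 2** (cf. [11, 12]). *Let $A:C\to H$ be Lipschitz, and either monotone, or pseudomonotone and weakly sequentially continuous. Then $\mathrm{VI}(C,A)$ is closed and convex. If $y_k\in C$, $y_k\rightharpoonup y$, and $y_k-P_C(y_k-Ay_k)\to0$, then $y\in\mathrm{VI}(C,A)$.*

*Proof.* Minty's lemma [11] says that $\mathrm{VI}(C,A)=\{y\in C:\langle Av,v-y\rangle\ge0\ \forall v\in C\}$, which is closed and convex. The projection inequality gives $\liminf_k\langle Ay_k,v-y_k\rangle\ge0$ for all $v\in C$. If $A$ is monotone, then $\langle Av,v-y\rangle\ge0$ follows.

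In the other case, pass to a subsequence with $\langle Ay_k,y_k\rangle\to c$. Then $\langle Ay,v\rangle\ge c$ on $C$, and we are done if $\langle Ay,y\rangle=c$. Otherwise, put $v_t=y+t(v-y)$ for $v\in C$ and $0<t<1$. Since $\langle Ay,v_t\rangle>c$, we have $\langle Ay_k,v_t-y_k\rangle>0$ for large $k$, and so $\langle Av_t,v_t-y_k\rangle\ge0$. Thus $\langle Av_t,v-y\rangle\ge0$. Let $t\to0$. ∎

**Lemma 3** ([13]). *Let $s_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$, and $s_{n+1}\le(1-t_n)s_n+t_n\eta_n$. Suppose that $\limsup_k\eta_{n_k}\le0$ for every subsequence with $\liminf_k(s_{n_k+1}-s_{n_k})\ge0$. Then $s_n\to0$.*

**Lemma 4** ([14, Theorem 6.1]). *Let $\Phi$ be convex and bounded below, with $\ell$-Lipschitz gradient. From $x$, the method OGM-G uses $k$ gradient evaluations to produce $x'$ with $\|\nabla\Phi(x')\|^2\le4\ell(\Phi(x)-\inf\Phi)/(k+1)^2$.*

This is stated in [14] for Euclidean spaces. It holds in $H$ by restricting $\Phi$ to the span of $x$ and the finitely many gradients involved.

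For $x\in D$ and $y\in\varphi(D)$, define the nonempty set

$$\mathcal I(x,y)=\{x'\in D:\ \|\varphi(x')-y\|\le\tfrac18\|\varphi(x)-y\|\}.$$

**Lemma 5.** *Let $\varphi$ be $\lambda$-strongly monotone. A point of $\mathcal I(x,y)$ can be computed from evaluations of $\varphi$ and $P_D$. The number of evaluations is*

*(a) finite, if $\varphi$ is continuous and bounded on bounded sets;*

*(b) $O(\kappa\log(2\kappa))$, if $\varphi$ is $\kappa\lambda$-Lipschitz;*

*(c) $O(\kappa)$, if in addition $D=H$;*

*(d) $O(\sqrt\kappa)$, if in addition to (c) $\varphi$ is a gradient.*

*The implied constants are absolute.*

*Proof.* Let $x^*=\varphi^{-1}(y)$. We may assume $x\ne x^*$.

(a) Put $t_k=1/(k+1)$ and $u_0=x$. Until $u_k\in\mathcal I(x,y)$, set

$$u_{k+1}=P_D\Big(u_k-t_k\frac{\varphi(u_k)-y}{\|\varphi(u_k)-y\|}\Big).$$

Then

$$\|u_{k+1}-x^*\|^2\le\|u_k-x^*\|^2-\frac{2\lambda t_k\|u_k-x^*\|^2}{\|\varphi(u_k)-y\|}+t_k^2.$$

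If the procedure never stops, then $\{u_k\}$ and $\{\varphi(u_k)\}$ are bounded, and summation gives $\liminf\|u_k-x^*\|=0$. By continuity the stopping test is then met, a contradiction.

(b) Iterate the step $u\mapsto u^+$ of Lemma 1 on $D$, with $A=(\varphi-y)/(2\kappa\lambda)$ and intermediate point $v$. We obtain

$$\|u^+-x^*\|^2\le\|u-x^*\|^2-\tfrac34\|u-v\|^2-\tfrac1\kappa\|v-x^*\|^2\le\big(1-\tfrac3{8\kappa}\big)\|u-x^*\|^2.$$

After $k$ steps, $\|\varphi(u)-y\|\le\kappa(1-\frac3{8\kappa})^{k/2}\|\varphi(x)-y\|$.

(c) We use the same iteration and argue as in [15]. Put $a=Au$, $b=Av$, and $c=Au^+$. Since $u-u^+=b$ and $u^+-v=a-b$, we have $\langle a-c,b\rangle\ge\|b\|^2/(2\kappa)$ and $\|c-b\|\le\frac12\|a-b\|$. Hence

$$\|c\|^2-\|a\|^2=\|c-b\|^2-\|a-b\|^2-2\langle a-c,b\rangle\le-\tfrac34\|a-b\|^2-\tfrac1\kappa\|b\|^2\le-\tfrac3{8\kappa}\|a\|^2.$$

(d) Write $\varphi-y=\nabla\Phi$. Strong convexity gives $\Phi(x)-\inf\Phi\le\|\varphi(x)-y\|^2/(2\lambda)$. Apply Lemma 4 with $k=\lceil12\sqrt\kappa\rceil$. ∎

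## 3. Main Results

We work under the following assumptions.

(A1) $\varphi:D\to H$ is $\lambda$-strongly monotone and $C\subset\varphi(D)$.

(A2) $h:D\to C$ is $\rho$-Lipschitz with $0\le\rho<\lambda$. We put $\delta=1-\rho/\lambda$.

(A3) $f$ is $\vartheta$-inverse strongly $\varphi$-monotone.

(A4) $g$ is $L_1$-Lipschitz, and either monotone, or pseudomonotone and weakly sequentially continuous.

(A5) $T$ is $L_2$-Lipschitz and pseudocontractive.

All of them follow from the hypotheses of [1, Theorem 6], where $h$ is called $\phi$. As in Moudafi's viscosity method [16], $h$ serves to select a solution. Define

$$A_1=\frac\vartheta2\,f\circ\varphi^{-1},\qquad A_2=\frac{g\circ P_C}{2L_1},\qquad A_3=\frac{(I-T)\circ P_C}{2+2L_2}.$$

These operators are $\frac12$-Lipschitz on $\varphi(D)$. We measure accuracy by the natural residuals

$$r_i(x)=\|\varphi(x)-P_C(\varphi(x)-A_i\varphi(x))\|,\qquad r(x)=\max_{1\le i\le3}r_i(x).$$

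They require no inversion, because $A_1\varphi(x)=\frac\vartheta2f(x)$. Since $T(C)\subset C$, we have $\mathrm{VI}(C,I-T)=\mathrm{Fix}(T)$. Thus $r(x)=0$ exactly when $x\in\Theta$.

**Algorithm 6.** Choose $x_0\in D$ and put $y_0=P_C\varphi(x_0)$. For $n\ge0$, compute

$$\begin{cases}v_n^1=z_n^1=P_C\big(y_n-\frac\vartheta2f(x_n)\big),\\ v_n^i=P_C(y_n-A_iy_n),\quad z_n^i=P_C(y_n-A_iv_n^i),\qquad i=2,3,\\ z_n=\frac13(z_n^1+z_n^2+z_n^3),\\ y_{n+1}=\alpha_nh(x_n)+(1-\alpha_n)z_n,\\ x_{n+1}\in\mathcal I(x_n,y_{n+1}).\end{cases}\tag{3}$$

Any choice in the last line is allowed. In each case of Lemma 5, it can be made by forward evaluations.

**Theorem 7.** *Assume (A1)–(A5) and $\Theta\ne\emptyset$. Let $0<\alpha_n\le\delta/4$, $\alpha_n\to0$, and $\sum\alpha_n=\infty$. Then $x_n\to u^\dagger$ and $\varphi(x_n)\to\varphi(u^\dagger)$ in norm, where $u^\dagger$ is the unique point of $\Theta$ such that*

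$$\langle h(u^\dagger)-\varphi(u^\dagger),\varphi(x)-\varphi(u^\dagger)\rangle\le0\qquad\forall x\in\Theta.\tag{4}$$

*If also $\alpha_n\le1/(n+1)$, then for every $N\ge1$,*

$$\min_{N\le n<2N}r(x_n)\le\frac{11R_0}{\sqrt N},\qquad R_0=\max\Big\{\|\varphi(x_0)-\varphi(u^\dagger)\|,\ \frac5\delta\|h(u^\dagger)-\varphi(u^\dagger)\|\Big\}.\tag{5}$$

*Proof.* By Lemma 2, the set $\Omega=\varphi(\Theta)=\bigcap_i\mathrm{VI}(C,A_i)$ is closed and convex. The map $h\circ\varphi^{-1}$ is $(1-\delta)$-Lipschitz, so $P_\Omega\circ h\circ\varphi^{-1}$ has a unique fixed point $p=\varphi(u^\dagger)$ in $\Omega$. The fixed-point equation is equivalent to (4). Put $\xi=h(u^\dagger)-p$, $b=\|\xi\|$, and

$$a_n=\|y_n-p\|,\quad e_n=\|\varphi(x_n)-y_n\|,\quad d_n^2=\frac13\sum_{i=1}^3\|v_n^i-y_n\|^2,\quad\Psi_n=a_n^2+e_n^2.$$

*Step 1: the inversion error enters quadratically.* Let $w=A_1\varphi(x_n)-A_1p$. By (A3), $\langle w,\varphi(x_n)-p\rangle\ge2\|w\|^2$. Since $\langle A_1p,z_n^1-p\rangle\ge0$,

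$$\begin{aligned}\langle A_1\varphi(x_n),z_n^1-p\rangle&\ge2\|w\|^2-\|w\|\,\|z_n^1-\varphi(x_n)\|\\&\ge-\tfrac18\|z_n^1-\varphi(x_n)\|^2\ge-\tfrac14\big(\|z_n^1-y_n\|^2+e_n^2\big).\end{aligned}$$

By (2), $\|z_n^1-p\|^2\le a_n^2-\frac12\|v_n^1-y_n\|^2+\frac12e_n^2$. For $i=2,3$, pseudomonotonicity gives $\langle A_iv_n^i,v_n^i-p\rangle\ge0$. Lemma 1 and convexity now yield

$$\|z_n-p\|^2\le a_n^2-\tfrac12d_n^2+\tfrac16e_n^2,\qquad\|z_n-y_n\|\le\tfrac32d_n.\tag{6}$$

*Step 2: a recursion for $\Psi_n$.* By convexity of the square,

$$\|h(x_n)-h(u^\dagger)\|^2\le\big((1-\delta)a_n+e_n\big)^2\le(1-\delta)a_n^2+e_n^2/\delta.$$

Using $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, (6), and $\alpha_n\le\delta/4$, we get

$$\begin{aligned}a_{n+1}^2&\le\alpha_n\|h(x_n)-h(u^\dagger)\|^2+(1-\alpha_n)\|z_n-p\|^2+2\alpha_n\langle\xi,y_{n+1}-p\rangle\\&\le(1-\delta\alpha_n)a_n^2-\tfrac38d_n^2+\tfrac5{12}e_n^2+2\alpha_n\langle\xi,y_{n+1}-p\rangle.\end{aligned}$$

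Also $\|h(x_n)-\varphi(x_n)\|\le2(a_n+e_n)+b$ and $\|z_n-\varphi(x_n)\|\le\frac32d_n+e_n$. The last line of (3) therefore gives

$$8e_{n+1}\le\|\varphi(x_n)-y_{n+1}\|\le2\alpha_na_n+\alpha_nb+\tfrac54e_n+\tfrac32d_n.$$

By the Cauchy–Schwarz inequality, $e_{n+1}^2\le\frac14(\alpha_n^2a_n^2+\alpha_n^2b^2+e_n^2+d_n^2)$. Adding the estimates for $a_{n+1}^2$ and $e_{n+1}^2$, and using $\alpha_n\le\delta/4$ again, we obtain

$$\Psi_{n+1}\le\Big(1-\frac{\delta\alpha_n}2\Big)\Psi_n-\frac{d_n^2+e_n^2}8+\alpha_n\beta_n,\qquad\beta_n=2\langle\xi,y_{n+1}-p\rangle+\frac{\alpha_nb^2}4.\tag{7}$$

*Step 3: $\Psi_n\le R_0^2$ for all $n$.* By (2), $\Psi_0\le\|\varphi(x_0)-p\|^2\le R_0^2$. Suppose that $\Psi_n\le R_0^2$ and $s=\sqrt{\Psi_{n+1}}>R_0$. Then $b\le\delta s/5$, so $\beta_n\le2bs+b^2/16<\delta s^2/2$. Now (7) gives $s^2<s^2$, which is impossible. This proves the claim. It follows that $\beta_n\le R_0^2/2$, and hence

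$$\tfrac18(d_n^2+e_n^2)\le\Psi_n-\Psi_{n+1}+\tfrac12\alpha_nR_0^2.\tag{8}$$

*Step 4: convergence.* Take a subsequence with $\liminf_k(\Psi_{n_k+1}-\Psi_{n_k})\ge0$. By (8), $d_{n_k}\to0$ and $e_{n_k}\to0$. For each $i$,

$$\|y_n-P_C(y_n-A_iy_n)\|\le\sqrt3\,d_n+\tfrac12e_n.$$

By Lemma 2, all weak cluster points of the bounded sequence $\{y_{n_k}\}$ lie in $\Omega$. Moreover, $y_{n_k+1}-y_{n_k}\to0$ by (3) and (6). Thus (4) gives $\limsup_k\beta_{n_k}\le0$. Lemma 3, applied to (7), shows that $\Psi_n\to0$. Consequently,

$$\lambda\|x_n-u^\dagger\|\le\|\varphi(x_n)-p\|\le a_n+e_n\to0.$$

*Step 5: the rate.* Sum (8) over $N\le n<2N$. The index in this range that minimizes the computable quantity $d_n^2+e_n^2$ satisfies $d_n^2+e_n^2\le12R_0^2/N$. Since $P_C$ is nonexpansive and the $A_i$ are $\frac12$-Lipschitz, $r(x_n)\le\sqrt3\,d_n+\frac52e_n$. At that index, $r(x_n)^2\le111R_0^2/N$. ∎

For the generalized variational inequality alone, a faster rate is possible, even under the following weakening of (A3).

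(A3′) $f$ is $\varphi$-monotone and $\vartheta\|f(x)-f(y)\|\le\|\varphi(x)-\varphi(y)\|$ for all $x,y\in D$.

Under (A3′), $A_1$ is monotone and $\frac12$-Lipschitz. We combine our error estimate with the Douglas–Rachford change of variable [17], also used in [4], and with recursive regularization [18, 19].

**Theorem 8.** *Let $D=H$, let $\varphi$ be Lipschitz and strongly monotone, and assume (A3′). Suppose that $\|\varphi(x_0)-\varphi(u)\|\le R$ for some $u\in\mathrm{GVI}(C,f,\varphi)$. For every integer $k\ge0$, a point $x$ with $r_1(x)\le5R\,2^{-k}$ can be computed with $O(2^k)$ selections from sets $\mathcal I(\cdot,\cdot)$ and $O(2^k)$ further evaluations of $\varphi$, $f$, and $P_C$.*

*Proof.* The map $\psi=\varphi+\frac\vartheta2f=(I+A_1)\circ\varphi$ is a bijection of $H$. Define $G:H\to H$ by

$$G(\psi(x))=\varphi(x)-P_C\big(\varphi(x)-\tfrac\vartheta2f(x)\big),$$

so that $\|G(\psi(x))\|=r_1(x)$. The operator $I-2G=(2P_C-I)(I-A_1)(I+A_1)^{-1}$ is nonexpansive. Equivalently, $\langle Gz-Gz',z-z'\rangle\ge\|Gz-Gz'\|^2$.

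If $x'\in\mathcal I(x,z-\frac\vartheta2f(x))$, then

$$\|\psi(x')-z\|\le\tfrac18\|\psi(x)-z\|+\tfrac12\|\varphi(x')-\varphi(x)\|\le\tfrac{11}{16}\|\psi(x)-z\|.$$

Six such selections therefore divide $\|\psi(x)-z\|$ by at least eight.

Fix $c\in H$ and $0<\mu\le1$, and let $w$ be the zero of $G+\mu(I-c)$. A *step* for this operator takes $(x,z)$ to $(x^+,z^+)$, where

$$z^+=\frac{2z-G(\psi(x))+\mu c}{2+\mu},\qquad\|\psi(x^+)-z^+\|\le\tfrac18\|\psi(x)-z^+\|.$$

Put $e=\|\psi(x)-z\|$, $e_+=\|\psi(x^+)-z^+\|$, $d=\|z^+-z\|$, and $a=G(\psi(x))-Gw$. Then $2(z-z^+)=a+\mu(z^+-w)$, and

$$\langle a,z^+-w\rangle\ge\|a\|^2-\|a\|(d+e)\ge-\tfrac12(d^2+e^2).$$

Expanding $\|z-w\|^2$ gives $(1+\mu)\|z^+-w\|^2\le\|z-w\|^2-\frac12d^2+\frac12e^2$. Since $(1+\mu)e_+^2\le\frac1{16}(d^2+e^2)$,

$$(1+\mu)\big(\|z^+-w\|^2+e_+^2\big)\le\|z-w\|^2+e^2.\tag{9}$$

Now put $z_0=\psi(x_0)$, $G_{-1}=G$, $\mu_{-1}=0$, and $w_{-1}=\psi(u)$. For $s=0,\dots,k$, let

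$$\mu_s=2^{s-k},\qquad G_s=G_{s-1}+(\mu_s-\mu_{s-1})(I-z_s).$$

Then $G_s=G+\mu_s(I-c_s)$ for a known point $c_s$. Obtain $(x_{s+1},z_{s+1})$ from $(x_s,z_s)$ by $4/\mu_s$ steps for $G_s$. There are fewer than $8\cdot2^k$ steps in all.

Let $w_s$ be the zero of $G_s$, and put $\tau_s^2=\|z_s-w_{s-1}\|^2+\|\psi(x_s)-z_s\|^2$. Monotonicity of $G_{s-1}$ gives $\langle z_s-w_s,w_s-w_{s-1}\rangle\ge0$, so

$$\|z_s-w_s\|^2+\|w_s-w_{s-1}\|^2\le\|z_s-w_{s-1}\|^2.$$

With (9) and $(1+\mu_s)^{4/\mu_s}\ge16$, this yields $\tau_{s+1}\le\tau_s/4$. It also yields

$$\|z_s-w_k\|\le\sum_{j=s}^k\tau_j\le\tfrac43\,4^{-s}\tau_0.$$

Therefore

$$\|Gw_k\|\le\sum_{s=0}^k\mu_s\|z_s-w_k\|\le\tfrac83\,2^{-k}\tau_0.$$

Since $\tau_0\le\frac32R$, we conclude that $r_1(x_{k+1})\le\|Gw_k\|+\sqrt2\,\tau_{k+1}\le5R\,2^{-k}$. ∎

We turn to lower bounds, for which we take $D=C=H$ and $x_0=0$. A *call* at $x\in H$ returns $\varphi(x)$, $f(x)$, $g(x)$, and $T(x)$. An algorithm chooses its query points and its output as arbitrary measurable functions of the earlier answers and a random seed.

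The proof uses operators that reveal coordinates in a fixed order, in the tradition of [20]. Inserting an inner chain between the links of an outer chain is an idea known from minimax optimization [21]. Here the insertion must preserve inverse strong $\varphi$-monotonicity with an absolute constant. Randomization is handled by a variant of the block Krylov reduction of [22].

**Theorem 9.** *Let $H$ be infinite dimensional, let $m,N\ge1$ be integers, and let $R>0$. For every randomized algorithm making at most $mN/2$ calls, there are continuous affine operators $\varphi,f,g,T$ on $H$ such that:*

*(a) $\varphi$ is linear, $1$-strongly monotone, and $8m$-Lipschitz;*

*(b) $f$ is $1$-inverse strongly $\varphi$-monotone, $g$ is strongly monotone, and $T$ is an orthogonal projection;*

*(c) $\Theta=\mathrm{GVI}(H,f,\varphi)=\{u^\dagger\}$ and $\|\varphi(u^\dagger)\|=R$;*

*(d) with probability at least $9/10$, the output $\hat x$ satisfies*

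$$r_1(\hat x)\ge\frac R{220N},\qquad r(\hat x)\ge\frac R{220\sqrt N},$$

*where the residuals are formed with $\vartheta=1$ and $L_2=2$.*

*The same holds with "$8m$-Lipschitz" replaced by "self-adjoint and $16m^2$-Lipschitz".*

*Proof.* In any coordinate space, $S$ denotes the forward shift, which sends the last basis vector to zero, and $\mathbf1$ denotes the vector of ones.

*Step 1: the inner chain.* Index $\mathbb R^{m+1}$ by $0,\dots,m$. Put $w=(1,m^{-1/2},\dots,m^{-1/2})$, $W=\operatorname{diag}(w)$, and $M=W^{-1}JW^{-1}$. For the first assertion take

$$J=(I-S)\operatorname{diag}(c_0,\dots,c_m),\qquad c_j=2+2j/m.$$

Then $\|J\|\le8$. With $u_{m+1}=0$,

$$\langle Ju,u\rangle=\sum_{j=0}^mc_ju_j(u_j-u_{j+1})\ge\frac12\sum_{j=0}^mc_j(u_j^2-u_{j+1}^2)=\|Wu\|^2.$$

For the self-adjoint case take $J=4m(I-S)(I-S)^\top$. Then $\|J\|\le16m$ and

$$\|Wu\|^2\le2\max_ju_j^2\le2(m+1)\sum_{j=0}^m(u_j-u_{j+1})^2\le\langle Ju,u\rangle.$$

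In both cases $M$ is tridiagonal and $1$-strongly monotone, and $\|M\|\le m\|J\|$. All columns of $J$ except the last sum to zero. Hence

$$\langle w,Mx\rangle=0\quad\text{whenever }x_m=0.\tag{10}$$

*Step 2: the outer chain.* Let $\pi=(2^{-j})_{j=0}^m$, so that $1\le\|\pi\|^2\le4/3$, and put $a=R/(\sqrt N\|\pi\|)$. For $s=(s_0,\dots,s_N)$, define

$$B(s)=\tfrac12\,(s_0-s_N+a,\ s_1-a,\ s_2-s_1,\ \dots,\ s_N-s_{N-1}).$$

Its only zero is $(0,a,\dots,a)$. Since $I-2B$ is nonexpansive, $\langle Bs-Bs',s-s'\rangle\ge\|Bs-Bs'\|^2$.

*Step 3: joining the chains.* Let $d=1+N(m+1)$. Write $y\in\mathbb R^d$ as $(y^0,y^1,\dots,y^N)$, with $y^0\in\mathbb R$ and blocks $y^k\in\mathbb R^{m+1}$. With $\mathbf e_0$ the first basis vector of a block, define

$$\begin{aligned}Es&=(s_0,s_1\mathbf e_0,\dots,s_N\mathbf e_0),\\ \Lambda y&=\Big(y^0,\frac{\langle w,y^1\rangle}{\langle w,\pi\rangle},\dots,\frac{\langle w,y^N\rangle}{\langle w,\pi\rangle}\Big),\\ Qy&=(2y_j^k-y_{j-1}^k)_{1\le k\le N,\ 1\le j\le m}.\end{aligned}$$

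The map $E$ is an isometry and $\|Q\|\le3$. We claim that

$$\|\Lambda y-E^\top y\|\le\|Qy\|.\tag{11}$$

Fix $k\ge1$ and put $v=y^k-y_0^k\pi$, so that $v_0=0$. Since $\langle w,\pi\rangle\ge1$ and $\sum_{j\ge1}w_j^2=1$, we have $|(\Lambda y)_k-y_0^k|\le\|v\|$. The $k$th block of $Qy$ is $(2v_j-v_{j-1})_{j\ge1}$, whose norm is at least $\|v\|$. This proves (11).

Set $F(y)=EB(\Lambda y)+Q^\top Qy$. For $\eta=y-y'$ and $\zeta=B(\Lambda y)-B(\Lambda y')$, Step 2 and (11) give

$$\begin{aligned}\langle Fy-Fy',\eta\rangle&\ge\|\zeta\|^2-\|\zeta\|\|Q\eta\|+\|Q\eta\|^2\\&\ge\tfrac12\big(\|\zeta\|^2+\|Q\eta\|^2\big)\ge\tfrac1{20}\|Fy-Fy'\|^2.\end{aligned}\tag{12}$$

In each block, the kernel of $Q$ is spanned by $\pi$. Thus

$$F(y)^0=B(\Lambda y)_0,\qquad\langle F(y)^k,\pi\rangle=B(\Lambda y)_k\quad(k\ge1).\tag{13}$$

It follows that $F(y)=0$ exactly when $B(\Lambda y)=0$ and $Qy=0$. The only such point is $y^*=(0,a\pi,\dots,a\pi)$, and $\|y^*\|=R$.

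Write $y=(y^0,\bar y)$ with $\bar y\in\mathbb R^{d-1}$. Let $Y$ be the diagonal matrix formed from the last $d-1$ entries of $y^*$. Define

$$\begin{aligned}\varphi(x)&=(x^0,Mx^1,\dots,Mx^N),&f&=\tfrac1{20}F\circ\varphi,\\ g(y)&=\big(y^0,\ Y^{-1}(I-S)(Y^{-1}\bar y-\mathbf1)\big),&T(y)&=(0,\bar y).\end{aligned}$$

The symmetric part of $I-S$ is positive definite, so $g$ is strongly monotone. Also $g(y^*)=0$ and $Ty^*=y^*$. With Step 1 and (12), this proves (a)–(c) on $\mathbb R^d$.

Let $V_j$ be the span of the first $j+1$ basis vectors of $\mathbb R^d$, with $V_j=\mathbb R^d$ for $j\ge d-1$. We claim that

$$\varphi,\ f,\ g,\ T\ \text{ map }V_j\text{ into }V_{j+2}\qquad(j\ge0).\tag{14}$$

This is clear for $\varphi$, $T$, and $Q^\top Q\varphi$. It holds for $g$ because $(I-S)\mathbf1$ is the first basis vector of $\mathbb R^{d-1}$. Finally, for $k\ge2$, (10) shows that $B(\Lambda\varphi(x))_k$ vanishes unless $x_m^{k-1}\ne0$ or $x_m^k\ne0$. Hence $EB(\Lambda\varphi(x))\in V_{j+1}$ for $x\in V_j$, and (14) follows.

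Let $x\in V_{d-2}$ and $s=\Lambda\varphi(x)$. By (10), $s_N=0$. Therefore $\sum_{k=1}^NB(s)_k=-a/2$ and $B(s)_0=(x^0+a)/2$. Since $r_1(x)=\|F(\varphi(x))\|/40$ and $r_3(x)=|x^0|/6$, (13) gives

$$r_1(x)\ge\frac a{80\sqrt N\|\pi\|},\qquad80\,r_1(x)+6\,r_3(x)\ge a.$$

Consequently,

$$r_1(x)\ge\frac R{110N},\qquad\max\{r_1(x),r_3(x)\}\ge\frac R{110\sqrt N}\qquad(x\in V_{d-2}).\tag{15}$$

*Step 4: hiding the coordinates.* Let $K=16d^2$, and give $\mathcal X=\mathbb R^{d\times K}$ the Frobenius inner product. Let $\mathbf e$ be the first basis vector of $\mathbb R^K$. Extend each of the four affine maps $x\mapsto Lx+c$ to $\mathcal X$ by $X\mapsto LX+c\,\mathbf e^\top$. This is its direct sum with $K-1$ copies of its linear part, so (a)–(c) persist. For a subspace $Z\subset\mathbb R^K$, put

$$\mathcal W(j,Z)=\{x\mathbf e^\top+X':\ x\in V_j,\ \text{all rows of }X'\text{ lie in }Z\}.$$

By (14), the extended maps send $\mathcal W(j,Z)$ into $\mathcal W(j+2,Z)$.

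Conjugate all four maps by a Haar distributed orthogonal operator $U$ on $\mathcal X$, so that a map $A$ becomes $U\circ A\circ U^{-1}$. Identify $\mathcal X$ with a subspace of $H$, and let all four maps act as the identity on $\mathcal X^\perp$. Properties (a)–(c) still hold. Components in $\mathcal X^\perp$ reveal nothing and cannot decrease the residuals, so we may assume that all queries and the output lie in $\mathcal X$. Fix the seed, and assume without loss of generality that exactly $t=\lfloor mN/2\rfloor$ calls are made.

Let $\Gamma_1,\dots,\Gamma_{t+1}$ be independent standard Gaussian elements of $\mathcal X$. Let $Z_j$ be the span of the rows of $\Gamma_1,\dots,\Gamma_j$, and put $\mathcal W_j=\mathcal W(2j,Z_j)$. We sample $U$ progressively, maintaining the following statement after $j$ calls:

> Only $\Gamma_1,\dots,\Gamma_j$ and $U|_{\mathcal W_j}$ have been sampled, and they determine all answers so far. Conditionally on them, the rest of $U$ is a uniformly distributed isometry from $\mathcal W_j^\perp$ onto $(U\mathcal W_j)^\perp$.

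Start by sampling $U$ on $\mathcal W_0$. Given the statement for $j$, the next query $X$ is determined. Let $X_\perp$ be its component orthogonal to $U\mathcal W_j$. If $X_\perp\ne0$, then $U^{-1}X_\perp/\|X_\perp\|$ is conditionally uniform on the unit sphere of $\mathcal W_j^\perp$. We sample it as the normalized projection of $\Gamma_{j+1}$ onto $\mathcal W_j^\perp$, which has this law. Whether or not $X_\perp$ vanishes,

$$U^{-1}X\in\mathcal W_j+\mathbb R\,\Gamma_{j+1}\subset\mathcal W(2j,Z_{j+1}).$$

The unrotated answers thus lie in $\mathcal W_{j+1}$. Sample $U$ on the remaining part of $\mathcal W_{j+1}$, uniformly among the isometric extensions. This determines the answers and gives the statement for $j+1$.

Treating the output $\hat x$ as one more query point, we get

$$U^{-1}\hat x=x\mathbf e^\top+X',\qquad x\in V_{2t}\subset V_{d-2},$$

where the rows of $X'$ lie in $Z=Z_{t+1}$. The subspace $Z$ has a rotation invariant law and dimension at most $d(t+1)\le d^2$. Hence $\mathbb E\|P_Z\mathbf e\|^2\le1/16$. By Markov's inequality, $\operatorname{dist}(\mathbf e,Z)\ge1/2$ with probability at least $11/12$.

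For $i=1,3$, the unrotated residual vector of $\hat x$ is $(A_i\varphi(x))\mathbf e^\top$ plus a matrix with rows in $Z$. Projecting each row onto $Z^\perp$ gives

$$r_i(\hat x)\ge r_i(x)\operatorname{dist}(\mathbf e,Z),$$

where $r_i(x)$ refers to the problem on $\mathbb R^d$. By (15), the bounds in (d) hold with probability at least $11/12$ over $U$, for every seed. Fubini's theorem provides a fixed $U$ for which (d) holds. ∎

These instances satisfy the hypotheses of [1, Theorem 6] with $\phi=0$, since a $\nu$-strongly monotone operator is relaxed $(\mu,\nu)$-cocoercive for every $\mu>0$. The condition number of $g$ depends on $m$ and $N$, so the theorem does not exclude linear rates that depend on that number.

**Corollary 10.** *Consider the problems satisfying (A1) and (A3)–(A5), with known constants, for which $\varphi$ is $\kappa\lambda$-Lipschitz and $\operatorname{dist}(\varphi(x_0),\varphi(\Theta))\le R$. Let $\kappa\ge16$ and $0<\varepsilon\le R/440$.*

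*(i) For every $D$, a point with $r(x)\le\varepsilon$ can be found with $O(\kappa\log(2\kappa)R^2/\varepsilon^2)$ evaluations of $\varphi$ and $O(R^2/\varepsilon^2)$ evaluations of $f$, $g$, and $T$.*

*(ii) If $D=H$ is infinite dimensional, the optimal worst-case number of evaluations has order $\kappa R^2/\varepsilon^2$.*

*(iii) In the setting of (ii), for the generalized variational inequality alone and the criterion $r_1(x)\le\varepsilon$, the optimal order is $\kappa R/\varepsilon$. This holds under either (A3) or (A3′).*

*(iv) If $\varphi$ is required to be a gradient, (ii) and (iii) hold with $\sqrt\kappa$ in place of $\kappa$.*

*The upper bounds are deterministic. The lower bounds hold for randomized algorithms with success probability at least $1/2$.*

*Proof.* In Theorem 7 take $h\equiv y_0$ and $\alpha_n=1/(n+4)$. Then $\delta=1$ and $\varphi(u^\dagger)=P_{\varphi(\Theta)}y_0$. Both $\|y_0-\varphi(u^\dagger)\|$ and $\|y_0-\varphi(x_0)\|$ are at most $R$, so $R_0\le5R$. The upper bounds follow from (5), Theorem 8, and Lemma 5.

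For the lower bounds, apply Theorem 9 with $m=\lfloor\kappa/8\rfloor$, or $m=\lfloor\sqrt\kappa/4\rfloor$ in the gradient case. Let $N$ be the largest integer strictly below $(R/(220\varepsilon))^2$ for (ii), and strictly below $R/(220\varepsilon)$ for (iii). ∎

Finally, strong convergence for the full problem also holds under (A3′), at the price of more accurate inversions.

**Corollary 11.** *In Theorem 7, replace (A3) by (A3′). Compute $v_n^1$ and $z_n^1$ by the second line of (3), replacing each value $A_1y$ by $\frac\vartheta2f(x)$ for some $x\in D$ with $\|\varphi(x)-y\|\le\alpha_n^2$. Then $x_n\to u^\dagger$ in norm.*

*Proof.* The computed $z_n^1$ lies within $\frac34\alpha_n^2$ of the exact extragradient point for $A_1$. Define $z_n$ and $d_n$ using the exact points. Then (6) holds by Lemma 1, and

$$y_{n+1}=\alpha_n(h(x_n)+\zeta_n)+(1-\alpha_n)z_n,\qquad\|\zeta_n\|\le\alpha_n.$$

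Steps 2 and 3 of the proof of Theorem 7 now hold with $\xi+\zeta_n$, $b+1$, and $\max\{R_0,5(b+1)/\delta\}$ in place of $\xi$, $b$, and $R_0$. Since $\zeta_n\to0$, Step 4 applies as well. ∎
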